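# PAIR: Informed Clients Can Be Easier to Persuade in Online Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In Markov persuasion for online federated learning (OFL), a server recruits clients with rewards and signals while it learns the distribution of their communication conditions. In the MOVE framework, the server publishes its estimate of this distribution and clients adopt it as their prior. We ask what happens if clients instead know the true distribution. They then react to a prior that the server cannot see, yet they can be far easier to persuade. Suppose that participation is monotone and $L$-Lipschitz in expected cost, and define loss as the larger of payment regret and constraint violation. Under a participation constraint, the minimax loss over $T$ episodes is $\widetilde\Theta(\sqrt{LT})$ with the published estimate and $\widetilde\Theta(\sqrt{T\log\log L})$ with the true prior. Adding the Bayes benefit constraint raises these rates to $L\sqrt T$ and $\min\{L\sqrt T,T^{2/3}\}$, up to logarithmic factors. Publishing an optimistic estimate removes $L$ altogether. Our algorithm for informed clients, PAIR, uses the fact that the response to a signal on two conditions is monotone in a single unknown number.

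## 1 Introduction

An OFL server observes network conditions that its clients do not, so it can influence participation through disclosure as well as payment. MOVE (Anonymous, 2027) models this as Markov persuasion in an unknown environment. Before each episode, its server publishes an add-one estimate of the condition distribution, and clients interpret signals with that estimate. Its benchmark, however, is defined for clients who hold the true distribution, as in Kamenica & Gentzkow (2011). Publication looks like a simplification, since it lets the server predict every response. **Does the server actually gain from being believed?**

Earlier work handles the receiver's prior in three ways. The first makes signals robust to estimation error, at a cost polynomial in regularity parameters (Zu et al., 2021; Wu et al., 2022). The second infers the prior from exact best responses in a static game (Li & Lin, 2025). The third assumes that receivers obey (Bacchiocchi et al., 2025) or adopt the sender's estimate, as in MOVE. To our knowledge, the costs of these conventions have not been compared within one model. The relevant parameter is the Lipschitz constant $L$ of the response, which grows as clients become more rational. MOVE treats $L$ as a constant, and its proof (Eqs. 46 and 58 there) yields the rate $L^2\sqrt T$.

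Informed clients pose three difficulties. *(i) Steep responses.* A small error in the estimated prior can be amplified by $L$. *(ii) Rare conditions.* A condition too rare ever to be observed can still determine the best signal. *(iii) A counterfactual constraint.* Bayes benefit compares payment with what would have been paid without disclosure, which a disclosing server does not observe.

We resolve these difficulties and obtain Table 1. Our contributions are:

- For informed clients, we give an algorithm whose dependence on $L$ is $\sqrt{\log\log L}$ under the participation constraint. We show that this dependence is necessary.
- We show that Bayes benefit changes the exponent of $T$ from $1/2$ to $2/3$ when informed clients respond steeply.
- For the published estimate, we improve $L^2$ to the optimal $L$, and to the optimal $\sqrt L$ without Bayes benefit.

**Table 1:** Minimax loss for bounded horizon and bounded numbers of states and conditions. All rates are capped at $T$. They are tight up to powers of $\log T$, and the starred rate up to a further $(\log L)^{1/3}$.

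| Clients' prior | Participation only | With Bayes benefit |
|---|---|---|
| Add-one estimate (as in MOVE) | $\sqrt{LT}$ | $L\sqrt T$ |
| True distribution | $\sqrt{T\log\log L}$ | $\min\{L\sqrt T,\,T^{2/3}\}$ * |
| Optimistic estimate | $\sqrt T$ | $\sqrt T$ |

## 2 Related Work

**Persuasion with an Unknown Prior.** Wu et al. (2022) obtained $\sqrt T$ regret in Markov persuasion with informed receivers, with polynomial dependence on inverse regularity parameters. The closest idea to ours is due to Li & Lin (2025; 2026), who learn prior ratios by binary search with signals supported on two states. Their environment has no transitions or constraints, and their general bound for myopic receivers scales with the inverse of the smallest prior probability. The sufficiency of pairwise signals is known (Kolotilin et al., 2025; MOVE, Lemma 2). Alonso & Câmara (2016) studied persuasion with known heterogeneous priors.

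**Learning from Noisy Responses.** For Stackelberg games with a logit follower, W. Zhang (2026) confined the dependence on rationality to an additive polynomial term. His followers do not form posteriors, so that result does not cover our model. We build on optimism (Jaksch et al., 2010) and optimistic posterior sampling (T. Zhang, 2022; Agarwal & Zhang, 2022). Our decoupling argument is related to the disagreement bounds of Foster et al. (2021). Our treatment of constraints adapts the inexact Newton method for level sets (Aravkin et al., 2019). The $T^{2/3}$ tradeoff resembles that of revealing action games (Cesa-Bianchi & Lugosi, 2006).

## 3 OFL Participation Control

### 3.1 System Model

We use the model of MOVE. There are $T$ episodes, each with at most $N$ arrivals. The $S$ public states form nonempty layers $\mathcal X_0=\{x_0\},\dots,\mathcal X_{N-1}$. The $m$ conditions have known costs $0\le\kappa_1\le\dots\le\kappa_m\le1$.

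In each episode the server commits to a mechanism $\pi=(\gamma,\rho)$. It consists of a reward $\gamma\in[\underline\gamma,\overline\gamma]\subseteq[0,1]$ and a signaling rule $\rho_x$ with finitely many signals at each state. At state $x$, the server observes a condition $i\sim\lambda_x$ and sends $s\sim\rho_x(\cdot\mid i)$. A client with prior $b_x$ computes

$$\bar\kappa^{b_x}(s)=\frac{\sum_i b_x(i)\rho_x(s\mid i)\kappa_i}{\sum_i b_x(i)\rho_x(s\mid i)},$$

using the uniform prior if the denominator vanishes. The client participates ($a=1$) with known probability $p(\gamma,\bar\kappa^{b_x}(s))$ and is then paid $\gamma$. The next state, or termination, is drawn from $P(\cdot\mid x,i,a)$. The server observes the trajectory but knows neither $\lambda$ nor $P$.

**Assumption 1.** For a known $L\ge16$, each $p(\gamma,\cdot)$ is $L$-Lipschitz.

**Assumption 2.** Each $p(\gamma,\cdot)$ is nonincreasing.

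### 3.2 Problem Formulation

Let $A$, $J$ and $C=\gamma J$ be the expected arrivals, participants and payment in an episode. Define

$$Y=(C,\;q_{\min}A-J,\;B),\qquad B=\mathbb E\sum_n\gamma\big[a_n-p(\gamma,\langle b_{x_n},\kappa\rangle)\big].$$

We call $p(\gamma,\langle b_x,\kappa\rangle)$ the *no disclosure response*. Problem **P** minimizes $C$ subject to $J\ge q_{\min}A$. Problem **PB**, the problem of MOVE, adds the Bayes benefit constraint $B\le0$. For **P** we drop the third coordinate of $Y$.

The benchmark $C^*$ is the infimum of $C$ over mechanisms that are feasible when $b=\lambda$. We assume that one exists, and we do not require strict feasibility. If $Y_t$ is the vector for the mechanism and client prior of episode $t$, the loss is

$$\mathcal L_T=\Big\|\Big[\sum_{t=1}^T(Y_t-C^*\mathbf e_1)\Big]_+\Big\|_\infty .$$

For **PB** this is the quantity bounded in Theorem 2 of MOVE. We compare three client priors:

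- **Add-one:** $b_x(i)=(n_{x,i}+1)/(n_x+m)$, where $n_{x,i}$ and $n_x$ count earlier observations.
- **True:** $b=\lambda$. We call these clients *informed*.
- **Optimistic:** the server publishes a point of its choice from a confidence ball around the add-one estimate.

Write $H(\nu,b)^2=\sum_i(\sqrt{\nu_i}-\sqrt{b_i})^2$ and $\ell=\log(12S^2mT/\delta)$, where $\delta$ is the failure probability. The notation $O$ hides absolute constants and $\widetilde O$ also hides powers of $\ell$. Neither hides any dependence on $L$.

## 4 Online Framework for Three Client Priors

### 4.1 Pairwise Signaling Design

Let $\mathsf O(\nu,b,\rho)$ be the law of (condition, action) at one state when conditions follow $\nu$ and clients hold $b$. A rule is *pairwise* if each signal is sent under at most two conditions. We start from the known reduction.

**Lemma 1.** For every $\nu$ and $\rho$, some pairwise rule $\rho'$ satisfies $\mathsf O(\nu,\nu,\rho')=\mathsf O(\nu,\nu,\rho)$ and reveals every condition of probability zero.

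The next lemma translates a plan made for one prior to clients who hold another.

**Lemma 2.** Under Assumption 1, for every $\nu$, every $\rho$ and every $b$ of full support, some rule $\rho'$ satisfies
$$\mathrm{TV}\big(\mathsf O(\nu,b,\rho'),\mathsf O(\nu,\nu,\rho)\big)\le2\sqrt L\,H(\nu,b).$$

For informed clients we also smooth the response. Put $K=\lceil24N^2T/\delta\rceil$ and $h=1/K$. To *dither* a pairwise rule, first draw its signal $s$, which we call the *label*. If $s$ belongs to two conditions $i<j$, draw $u$ uniformly from $\{0,h^2,\dots,(K-1)h^2\}$. Under condition $i$, send $(s,u)$. Under condition $j$, send $(s,u)$ with probability $e^{-u}$ and otherwise reveal $j$. Labels that belong to one condition are sent unchanged.

**Lemma 3.** Under Assumption 2:

(i) Given a label on $i<j$ and the realized condition, the participation probability under a dithered rule depends on a full support prior $b$ only through $\theta=\log(b_j/b_i)$. It is nonincreasing in $\theta$, and changes by at most $h$ when $\theta$ changes by at most $h^2$.

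(ii) For every $\nu$ and $\rho$, some dithered rule $\rho'$ satisfies $\mathrm{TV}(\mathsf O(\nu,\nu,\rho'),\mathsf O(\nu,\nu,\rho))\le2h$.

### 4.2 Learning with a Published Prior

A *row* is one of the distributions $\lambda_x$ or $P(\cdot\mid x,i,a)$. For a row with $d$ outcomes and $n$ observations, take the $H$-ball of radius $r=\min\{2,3\sqrt{d\ell/\max(1,n)}\}$ around its add-one estimate. With high probability, all three client priors lie in this ball.

**Algorithm 1: Optimistic planning with translation.** In each episode:

1. Choose $(\widetilde\lambda,\widetilde P)$ in the balls and a mechanism $\widetilde\pi$ that is feasible in this environment when clients hold $\widetilde\lambda$. Minimize the payment jointly, to within $1/T$.
2. With the add-one prior $b$, translate $\widetilde\pi$ from $\widetilde\lambda$ to $b$ by Lemma 2 and play the result. With the optimistic prior, publish $\widetilde\lambda$ and play $\widetilde\pi$. With informed clients, play $\widetilde\pi$.

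### 4.3 Learning from Informed Clients

Algorithm 1 ignores what informed clients reveal through their actions. PAIR uses this information. It works with a finite class $\mathcal M$ of models $M=(\lambda^M,P^M,\beta^M)$:

- Each $\lambda_x^M$ is proportional to $(e^{-h^2g_i})_i$, for integers $0\le g_i\le\lceil K^2\log(mLK)\rceil$.
- Transition probabilities are multiples of $h/S$.
- For **PB** only, $\beta_x^M\in[0,1]$ is a multiple of $h/L$, and the no disclosure response is modeled as $p(\gamma,\beta^M_x)$.

Let $Y^M(\pi)$ be the vector that $M$ predicts for a dithered mechanism $\pi$.

To *execute* $\pi$, the server plays it unchanged with probability $1-\xi$. Otherwise it *probes*: it picks a uniformly random layer and discloses nothing there. We set $\xi=0$ for **P** and $\xi=\min\{1/2,(\log L/T)^{1/3}\}$ for **PB**. The *record* of an episode lists the probed layer, if any, and the states, conditions, labels and actions. It omits $u$. Let $\mathbb P^M_\pi$ be its law under $M$.

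**Lemma 4.** Under Assumptions 1 and 2, some $M^\circ\in\mathcal M$ has the following properties, where $Y^\circ=Y^{M^\circ}$.

(i) For every dithered $\pi$, the law $\mathbb P^{M^\circ}_\pi$ is within $\delta/(4T)$ of the true record law in total variation, and $\|Y^\circ(\pi)-Y(\pi)\|_\infty\le1/T$.

(ii) Some dithered $\pi^*$ has every coordinate of $Y^\circ(\pi^*)-C^*\mathbf e_1$ at most $1/T$.

Set
$$G=\log(4|\mathcal M|/\delta),\quad D=N^2S\ell\,(Nm^2+1/\xi),\quad \eta=\sqrt{G/(DT)},\quad \mathcal E=c_0\sqrt{DGT},$$
where $c_0$ is a large absolute constant and the term $1/\xi$ is omitted for **P**. We run Hedge over the coordinates of $Y$, tuned so that its regret for gains in $[-N,N]$ is at most $2N\sqrt T\le\mathcal E$ at all times up to $T$ (Cesa-Bianchi & Lugosi, 2006).

**Algorithm 2: PAIR.** Start with $Q_1$ uniform on $\mathcal M$, payment target $\tau=0$, and $U=W=0$. In episode $t$:

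1. Obtain weights $\omega_t$ from Hedge. For each $M$, let $\pi_t^M$ minimize $\langle\omega_t,Y^M(\cdot)\rangle$ over dithered mechanisms to within $1/T$. Call its value $v_t(M)$.
2. Draw $M_t\sim Q_t$, execute $\pi_t=\pi_t^{M_t}$, and observe the record $o_t$. Put $\widetilde Y_t=Y^{M_t}(\pi_t)$.
3. Set $Q_{t+1}(M)\propto Q_t(M)\,e^{-\eta v_t(M)}\sqrt{\mathbb P^M_{\pi_t}(o_t)}$.
4. Give Hedge the gains $\widetilde Y_t-\tau\mathbf e_1$. Add $\langle\omega_t,\widetilde Y_t-\tau\mathbf e_1\rangle$ to $U$ and $\omega_{t,1}$ to $W$.
5. If $U\ge9\mathcal E$, end the current *phase*: set $\tau\leftarrow\min\{N,\tau+8\mathcal E/W\}$ and reset $U$, $W$ and Hedge.

## 5 Theoretical Analysis

### 5.1 Online Learning Guarantees

**Theorem 1.** With probability at least $1-\delta$, Algorithm 1 has $\mathcal L_T=O(\alpha NS\sqrt{m\ell T})$, where:

(i) $\alpha=1$ with the optimistic prior, for either problem and any function $p$;

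(ii) $\alpha=\sqrt L$ with the add-one prior, for **P** under Assumption 1;

(iii) $\alpha=L$ with the add-one or true prior, for either problem under Assumption 1.

Part (iii) improves the bound of MOVE, in its own setting, by a factor $NL$. To remove the polynomial dependence on $L$ for informed clients, we show that a sampled model cannot predict badly unless its mechanism is also informative about other models.

**Lemma 5.** Under Assumption 2, let $Q$ be any distribution on $\mathcal M$, and assign a dithered mechanism $\pi^M$ to each model. For independent $M,M'\sim Q$, put $I=\mathbb E\,H^2(\mathbb P^{M'}_{\pi^M},\mathbb P^{M^\circ}_{\pi^M})$. Then
$$\mathbb E\,\|Y^M(\pi^M)-Y^\circ(\pi^M)\|_\infty=O\big(\sqrt{DI}+1/T\big).$$

Pairwise signals are what make this work. For each pair of conditions, one prior ratio orders all models by their predicted response, however steep the response is.

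**Lemma 6.** Suppose that Assumption 2 holds, records are generated by $M^\circ$, and $\eta\le1/(4N)$. With probability at least $1-\delta/2$, there are $z_t\ge0$ with $\sum_tz_t\le\mathcal E-1$ such that, for all $t$ and all dithered $\pi$,
$$\|\widetilde Y_t-Y^\circ(\pi_t)\|_\infty\le z_t,\qquad\langle\omega_t,\widetilde Y_t\rangle\le\langle\omega_t,Y^\circ(\pi)\rangle+z_t.\tag{1}$$

**Theorem 2.** Under Assumptions 1 and 2, with informed clients, PAIR satisfies with probability at least $1-\delta$
$$\mathcal L_T=\begin{cases}\widetilde O\big((NSm)^{3/2}\sqrt{T\log\log L}\big)&\text{for }\mathbf P,\\[2pt]\widetilde O\big((NSm)^{3/2}\,T^{2/3}(\log L)^{1/3}\big)&\text{for }\mathbf{PB}.\end{cases}$$
The bound for **P** also holds without Assumption 1 if all $\lambda_x(i)\ge1/L$.

The last statement covers exact best responses, $p=\mathbf 1\{\gamma\ge\bar\kappa\}$. In this binary action model, the smallest prior probability therefore enters only through a double logarithm, and no utility margin is needed.

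### 5.2 Lower Bounds

**Theorem 3.** There is an absolute constant $c>0$ with the following property. For all $L,T\ge1/c$, every algorithm, and each case below, some instance with $m=2$ and $N=S\le13$ has $\mathbb E\mathcal L_T$ at least $c$ times:

(a) $\sqrt T$, for any client prior and either problem;

(b) $\min\{T,\sqrt{LT}\}$, for the add-one prior and **P**;

(c) $\min\{T,L\sqrt T\}$, for the add-one prior and **PB**;

(d) $\min\{L\sqrt T,T^{2/3}\}$, for informed clients and **PB**;

(e) $\min\{T,\sqrt{T\log\log L}\}$, for informed clients and **P**, provided $L\ge T^3$.

These instances satisfy Assumption 2 and the assumptions of MOVE: $p$ is $L$-Lipschitz in both arguments, and the maximum reward without disclosure meets $q_{\min}$ at every state. Taking $\delta=1/T$ in Theorems 1 and 2 completes Table 1.

The separation has a simple cause. A cheap condition of probability about $1/L$ can raise the participation of every client pooled with it. After $n$ observations, its estimate has relative error about $\sqrt{L/n}$. When the published estimate is too low, no signal can repair the shortfall. Informed clients never underestimate the condition, and their actions reveal its probability even if it never occurs.

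## 6 Conclusion

Three client priors within one confidence ball lead to different minimax rates. Up to logarithmic factors, and for fixed problem sizes, informed clients are never harder in the worst case than clients who adopt the add-one estimate. What remains expensive with informed clients is the counterfactual in the Bayes benefit constraint.

Our guarantees are statistical: both algorithms assume a planning oracle, and PAIR enumerates a class of exponential size. We do not claim optimal dependence on $N$, $S$ and $m$, and the factor $(\log L)^{1/3}$ is unmatched. The lower bounds use constructed responses, so a particular family such as the logit may allow better rates.

## References

A. Agarwal and T. Zhang. Model-based RL with optimistic posterior sampling: Structural conditions and sample complexity. *NeurIPS*, 2022.

R. Alonso and O. Câmara. Bayesian persuasion with heterogeneous priors. *Journal of Economic Theory*, 2016.

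Anonymous. MOVE: Learning Markov persuasion for online federated learning. Submitted to *ICLR*, 2027.

A. Aravkin, J. Burke, D. Drusvyatskiy, M. Friedlander, and S. Roy. Level-set methods for convex optimization. *Mathematical Programming*, 2019.

F. Bacchiocchi, F. E. Stradi, M. Castiglioni, A. Marchesi, and N. Gatti. Markov persuasion processes: Learning to persuade from scratch. *NeurIPS*, 2025.

N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

D. Foster, S. Kakade, J. Qian, and A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.

T. Jaksch, R. Ortner, and P. Auer. Near-optimal regret bounds for reinforcement learning. *JMLR*, 2010.

E. Kamenica and M. Gentzkow. Bayesian persuasion. *American Economic Review*, 2011.

A. Kolotilin, R. Corrao, and A. Wolitzky. Persuasion and matching: Optimal productive transport. *Journal of Political Economy*, 2025.

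C. Li and T. Lin. Information design with unknown prior. *ITCS*, 2025. arXiv:2410.05533.

C. Li and T. Lin. Learning to design information. arXiv:2611.05701, 2026.

J. Wu, Z. Zhang, Z. Feng, Z. Wang, Z. Yang, M. I. Jordan, and H. Xu. Sequential information design: Markov persuasion process and its efficient reinforcement learning. *EC*, 2022.

T. Zhang. Feel-good Thompson sampling for contextual bandits and reinforcement learning. *SIAM Journal on Mathematics of Data Science*, 2022.

W. Zhang. Rationality-agnostic reinforcement learning for quantal Stackelberg equilibrium: Minimax regret and adaptation. arXiv:2612.04752, 2026.

Y. Zu, K. Iyer, and H. Xu. Learning to persuade on the fly: Robustness against ignorance. *EC*, 2021.

## A Appendix

We use $\mathrm{TV}\le H$ and three standard facts.

*Simulation.* Consider two systems with the same reward. Along a trajectory of the first, let $\Sigma$ be the sum of the total variation distances between the two conditional laws of each successive draw. Let $\Sigma_0$ be the sum of the absolute differences between the no disclosure responses. Stepwise coupling shows that the trajectory laws are within $\mathbb E\Sigma$. Episode totals lie in $[-N,N]$, so
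$$\|Y-Y'\|_\infty\le2N\,\mathbb E\Sigma+\mathbb E\Sigma_0.\tag{2}$$

*Posterior sensitivity* (MOVE, Eq. 25). If $\phi^\nu(s)$ is the probability of $s$ under $\nu$, then
$$\phi^\nu(s)\big(\bar\kappa^\nu(s)-\bar\kappa^b(s)\big)=\sum_i(\nu_i-b_i)\rho(s\mid i)\big(\kappa_i-\bar\kappa^b(s)\big).$$
Summing absolute values gives
$$\sum_s\phi^\nu(s)\,|\bar\kappa^\nu(s)-\bar\kappa^b(s)|\le\|\nu-b\|_1.\tag{3}$$

*Conditional Hellinger distance* (Foster et al., 2021). For two laws $R,R'$ of $(X,Z)$,
$$\mathbb E_{X\sim R}H^2(R_{Z\mid X},R'_{Z\mid X})\le4H^2(R,R').\tag{4}$$
Indeed, the square root of the left side equals $H(R,R_XR'_{Z\mid X})\le H(R,R')+H(R'_X,R_X)$.

### A.1 Proof of Lemma 1

Each posterior lies in a polytope $\{\mu\in\Delta_m:\langle\mu,\kappa\rangle=\bar\kappa\}$, whose vertices have at most two nonzero coordinates. Split the signal according to a decomposition into vertices. The expected cost, and hence the response, is unchanged. Conditions of probability zero can be revealed without affecting the outcome. ∎

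### A.2 Proof of Lemma 2

Apply Lemma 1. Signals on one condition need no change. For $\nu_k>0$, put $r_k=b_k/\nu_k$ and $d_k=|\sqrt{r_k}-1|$, so that $\sum_k\nu_kd_k^2\le H(\nu,b)^2$.

Take a signal on two conditions $i,j$, named so that $\sigma=r_i/r_j\le1$. Let $y_k=\nu_k\rho(s\mid k)$. If $r_j\ge1$, then $1-\sqrt\sigma\le\sqrt{r_j}-\sqrt{r_i}\le d_i+d_j$. If $r_j<1$, then $1-\sqrt\sigma\le d_i$. In both cases $1-\sigma\le2(d_i+d_j)$.

There are two ways to treat the signal.

- Multiply $\rho(s\mid j)$ by $\sigma$ and reveal $j$ with the freed probability. Clients holding $b$ then reach the original posterior. The error is at most $y_j(1-\sigma)$.
- Leave the signal unchanged. The posterior probability of $i$ moves by
$$\frac{y_iy_j(1-\sigma)}{(y_i+y_j)(\sigma y_i+y_j)}\le\frac{y_i(1-\sigma)}{y_i+y_j}.$$
The signal has mass $y_i+y_j$, so the error is at most $Ly_i(1-\sigma)$.

The better choice has error at most $\sqrt{Ly_iy_j}\,(1-\sigma)$. Summing over signals and applying Cauchy–Schwarz bounds the total by
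$$2\sqrt L\sum_s\big(\sqrt{y_j}\cdot\sqrt{y_i}\,d_i+\sqrt{y_i}\cdot\sqrt{y_j}\,d_j\big)\le2\sqrt L\Big(\sum_k\nu_kd_k^2\Big)^{1/2}.\qquad∎$$

### A.3 Proof of Lemma 3

The function $f(z)=p\big(\gamma,(\kappa_i+e^z\kappa_j)/(1+e^z)\big)$ is nonincreasing. Put $z=\theta+\log(\rho(s\mid j)/\rho(s\mid i))$. Given the label, the participation probabilities under $i$ and $j$ are
$$g(z)=\mathbb E_uf(z-u)\qquad\text{and}\qquad\mathbb E_u\big[e^{-u}f(z-u)+(1-e^{-u})p(\gamma,\kappa_j)\big].$$
Both are nonincreasing. When $z$ rises by at most $h^2$, each falls by at most $\mathbb E_u[f(z-u)-f(z+h^2-u)]$. This sum telescopes to at most $1/K=h$, proving (i).

For (ii), apply Lemma 1 and consider a signal with posterior log odds $z$. We have $g(z)\ge f(z)\ge g(z+h)$. By (i), some $v\in\{0,h^2,\dots,h\}$ satisfies $|g(z+v)-f(z)|\le h$. Multiply $\rho(s\mid i)$ by $e^{-v}$, reveal $i$ with the freed probability, and dither. Under either condition, the original signal is diverted with probability at most $h$. The participation probability is therefore within $h$ of $g(z+v)$, and within $2h$ of $f(z)$. ∎

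### A.4 Proof of Lemma 4

Mix each $\lambda_x$ with the uniform law, giving the latter weight $h/L$. All entries become at least $h/(mL)$. By (3), responses change by at most $2h$ on average. If all entries are already at least $1/L$, skip this step. For **P** it is the only use of Assumption 1.

Next round the logarithms down to multiples of $h^2$ and normalize. Every log ratio moves by at most $h^2$, so responses change by at most $h$ by Lemma 3(i). The two steps move the condition law by at most $2h$. Round each transition row to within $h$ in total variation. For **PB**, round $\langle\lambda_x,\kappa\rangle$ to within $h/L$, which changes the no disclosure response by at most $h$.

This defines $M^\circ$. Each arrival contributes at most $6h$ to $\mathbb E\Sigma$. Thus the record laws are within $6Nh\le\delta/(4T)$, and (2) gives $\|Y^\circ-Y\|_\infty\le13N^2h$.

For (ii), take a feasible mechanism with payment at most $C^*+h$ and apply Lemma 3(ii) at every state. By (2), its vector moves by at most $4N^2h$. The total error is at most $18N^2h\le1/T$. ∎

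### A.5 Proof of Theorem 1

Let $\bar q$ be the frequency of an outcome of probability $q$ in $n$ draws. Chernoff's bound and $\mathrm{KL}(a\|q)\ge(\sqrt a-\sqrt q)^2$ give $|\sqrt{\bar q}-\sqrt q|\le\sqrt{\ell/n}$ with probability at least $1-2e^{-\ell}$. Add-one smoothing moves a row by at most $2d/n$ in $\ell_1$, hence by at most $\sqrt{2d/n}$ in $H$. There are at most $3S^2m$ coordinates and $T$ counts. With probability at least $1-\delta/2$, all balls therefore contain the true rows at all times. On this event the planned vector satisfies the constraints and has payment at most $C^*+1/T$.

Compare the executed and planned systems. A transition row of radius $r$ contributes at most $2r$ to $\Sigma$. At a state whose prior row has radius $r$, Lemma 2 and (3) give these bounds:

| Client prior | Error in the law of $(i,a)$ | Error in the no disclosure response |
|---|---|---|
| Optimistic | $2r$ | $0$ |
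| Add-one | $2r+2\sqrt L\,r$ | $Lr$ |
| True | $2r+4Lr$ | $2Lr$ |

The last column is irrelevant for **P**. Let $X_t$ be the sum of the radii of the rows visited in episode $t$, and let $\mathbb E_t$ condition on the past. By (2),
$$\mathcal L_T\le1+O(\alpha N)\sum_t\mathbb E_tX_t.$$

A row visited $n$ times contributes $O(\sqrt{d\ell n})$ to $\sum_tX_t$. Cauchy–Schwarz within each layer, with $\mathcal X_N=\emptyset$, gives
$$\sum_tX_t=O\Big(\sum_n\sqrt{m\ell T\,|\mathcal X_n|(|\mathcal X_{n+1}|+1)}\Big)=O(S\sqrt{m\ell T}).$$
Since $0\le X_t\le4N$, Azuma's inequality bounds $\sum_t(\mathbb E_tX_t-X_t)$ by $O(N\sqrt{T\ell})$ with probability at least $1-\delta/2$. Finally, $N\le S$. ∎

### A.6 Proof of Lemma 5

Fix a layer $n$ and one kind of draw: the condition, the action, or the next state. For a mechanism $\pi$ and an unprobed record prefix $y$ that ends just before this draw, let $g(M;\pi,y)$ be the total variation distance between its conditional laws under $M$ and $M^\circ$. It is zero after termination, and for actions that follow a label on one condition. Otherwise,
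$$g(M;\pi,y)=\big|F(\theta_\chi(M))-F(\theta_\chi(M^\circ))\big|,$$
where the monotone function $F$ and the index $\chi$ depend only on $(\pi,y)$:

- For an action, $\chi=(x,i,j)$ and $\theta_\chi(M)=\log(\lambda^M_x(j)/\lambda^M_x(i))$, by Lemma 3(i).
- For the other draws, $\chi$ is a row, $\theta_\chi(M)$ is its total variation distance from the same row of $M^\circ$, and $F$ is the identity.

In each case there are at most $d=2m^2|\mathcal X_n|$ indices. Define
$$u_\chi(M)=\min\big\{Q(\theta_\chi\ge\theta_\chi(M)),\;Q(\theta_\chi\le\theta_\chi(M))\big\}.$$
Then $Q(u_\chi\le t)\le2t$. Integration gives $\mathbb E[1/\max(u_\chi,\zeta)]\le1+2\log(1/\zeta)$ for $\zeta\in(0,1]$.

By monotonicity, every model at or beyond $M$, on the side away from $M^\circ$, has error at least that of $M$. These models have mass at least $u_\chi(M)$. Hence, for all $M$, $\pi$ and $y$,
$$u_\chi(M)\,g(M;\pi,y)^2\le\mathbb E_{M'}\,g(M';\pi,y)^2.$$
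Now draw $M\sim Q$, take $\pi=\pi^M$, and draw $y$ under $M^\circ$. An episode is unprobed with probability at least $1/2$, so (4) gives $\mathbb E[u_\chi g^2]\le8I$. Separate the event that some $u_\chi(M)<\zeta$, and apply Cauchy–Schwarz on its complement:
$$\mathbb Eg\le2\zeta d+\sqrt{8I\,d\,(1+2\log(1/\zeta))}.\tag{5}$$

Take $\zeta=1/(NSm^2T)$ and sum over layers and kinds of draw. Labels have the same conditional law in every model. Since $\sum_n\sqrt{|\mathcal X_n|}\le\sqrt{NS}$, we obtain
$$2N\,\mathbb E\Sigma=O\big(\sqrt{N^3Sm^2\ell I}+1/T\big).$$

For **PB**, the no disclosure error has the same form, with $\chi=x$, $\theta_\chi(M)=\beta_x^M$ and $F=p(\gamma,\cdot)$. It is the error of the action draw when layer $n$ is probed. That event has probability $\xi/N$ and does not change the law of $x_n$. Thus (5) holds with $d=|\mathcal X_n|$ and with $4NI/\xi$ in place of $8I$. Summing gives $\mathbb E\Sigma_0=O(\sqrt{N^2S\ell I/\xi}+1/T)$, and (2) completes the proof. ∎

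### A.7 Proof of Lemma 6

Put $\Delta_t(M)=v_t(M)-v_t(M^\circ)$, $e_t=\|\widetilde Y_t-Y^\circ(\pi_t)\|_\infty$ and
$$z_t=\Delta_t(M_t)+2e_t+1/T.$$
For every dithered $\pi$ we have $v_t(M^\circ)\le\langle\omega_t,Y^\circ(\pi)\rangle+1/T$. This gives the second inequality in (1). Taking $\pi=\pi_t$ gives $\Delta_t(M_t)\ge-e_t-1/T$, which is the first.

It remains to bound $\sum_tz_t$. Define
$$Z_t=\sum_MQ_t(M)\,e^{-\eta\Delta_t(M)}\sqrt{\mathbb P^M_{\pi_t}(o_t)/\mathbb P^{M^\circ}_{\pi_t}(o_t)}=\frac{Q_t(M^\circ)}{Q_{t+1}(M^\circ)}.$$
Then $\prod_tZ_t\ge1/|\mathcal M|$. Let $\mathbb E_t$ condition on the history before $M_t$ is drawn. The product $\prod_t(Z_t/\mathbb E_tZ_t)$ has mean one. By Markov's inequality, with probability at least $1-\delta/4$,
$$\sum_t(1-\mathbb E_tZ_t)\le-\sum_t\log\mathbb E_tZ_t\le G.$$

The square root of a likelihood ratio has mean $1-H^2/2$. Also $|\eta\Delta_t|\le2N\eta\le1/2$, and $1/2\le e^{-y}\le1-y+y^2$ for $|y|\le1/2$. With $I_t$ defined as in Lemma 5 for $Q_t$ and $\pi^M_t$,
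$$\mathbb E_tZ_t\le1-\eta\,\mathbb E_t\Delta_t(M_t)+4N^2\eta^2-I_t/4.$$
Combining the last two displays with Lemma 5 gives
$$\sum_t\mathbb E_tz_t\le\frac G\eta+4N^2\eta T+\sum_t\Big(O(\sqrt{DI_t})-\frac{I_t}{4\eta}\Big)+O(1)=O\Big(\frac G\eta+\eta DT\Big).$$
The right side is $O(\sqrt{DGT})$. Since $0\le z_t\le7N$, Azuma's inequality adds $O(N\sqrt{T\log(4/\delta)})$ with failure probability $\delta/4$. The claim follows for large $c_0$. ∎

### A.8 Proof of Theorem 2

We show that $\mathcal L_T=\widetilde O(\mathcal E+N\xi T)$. If $\eta>1/(4N)$, then $\mathcal E=c_0\eta DT\ge NT$ and this is trivial. Otherwise, first suppose that records come from $M^\circ$, and work on the event of Lemma 6. Let phase $k$ have length $n_k$, target $\tau_k$ and final counters $U_k,W_k$.

*Targets never exceed $C^*$.* Sum (1) with $\pi=\pi^*$ over a completed phase. By Lemma 4(ii),
$$9\mathcal E\le U_k\le W_k(C^*-\tau_k)+\mathcal E.$$
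Hence $\tau_{k+1}=\tau_k+8\mathcal E/W_k\le C^*\le N$, and $W_k\ge8\mathcal E/N\ge1$.

*Each phase has small loss.* Every phase has $U_k\le9\mathcal E+N\le10\mathcal E$. Add the regret of Hedge and the first inequality in (1). Coordinatewise,
$$\sum_{t\in\text{phase }k}\big(Y^\circ(\pi_t)-\tau_k\mathbf e_1\big)\le12\,\mathcal E.\tag{6}$$

*There are few phases.* Suppose that phases $k$ and $k+1$ are completed. For each $t$ in phase $k+1$, average the second inequality in (1) over the mechanisms played in phase $k$, and apply (6). Summing over $t$ gives
$$9\mathcal E\le U_{k+1}\le W_{k+1}(\tau_k-\tau_{k+1})+12\mathcal E\,\frac{n_{k+1}}{n_k}+\mathcal E.$$
Substituting $\tau_{k+1}-\tau_k=8\mathcal E/W_k$,
$$\frac{n_{k+1}}{n_k}\ge\frac23\Big(1+\frac{W_{k+1}}{W_k}\Big)\ge\frac43\sqrt{\frac{W_{k+1}}{W_k}}.$$
So $n_k/\sqrt{W_k}$ grows by a factor of at least $4/3$ between completed phases. It lies in $[1,T]$, because $1\le W_k\le n_k\le T$. There are thus at most $2+\log_{4/3}T$ phases. By (6), every coordinate of $\sum_t(Y^\circ(\pi_t)-C^*\mathbf e_1)$ is at most $12\mathcal E(2+\log_{4/3}T)$.

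*Transfer to the true environment.* By Lemma 4(i), the laws of the whole interaction under the truth and under $M^\circ$ are within $\delta/4$. The preceding bound therefore holds under the truth with probability at least $1-3\delta/4$. Replacing $Y^\circ$ by $Y$ adds at most $1$. Each probe adds at most $2N$, and there are at most $\xi T+\sqrt{T\log(4/\delta)}$ probes with probability at least $1-\delta/4$.

Finally, $G=O(S^2m\ell+Sm\log\log L)$ for **P**, and **PB** adds $O(S\log L)$. Substituting $D$ and $\xi$ gives both rates. The extension to discontinuous $p$ follows from the first paragraph of Appendix A.4. ∎

### A.9 Proof of Theorem 3

Take $\kappa=(0,1)$ and call condition 1 *cheap*. Let $\theta$, $b$ and $\mu=1-\bar\kappa$ be its true, believed and posterior probabilities. Below, $c_1$ is a sufficiently small absolute constant.

We use Le Cam's argument in the following form. Suppose that two instances have losses with $\mathcal L^0_T+\mathcal L^1_T\ge g$ on every history, and that the KL divergence between their history laws is at most $1/2$. Then the total variation distance is at most $1/2$, so one instance has expected loss at least $g/4$.

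**(a)** Let $p=\gamma\in[1/2,1]$ and $q_{\min}=1/2$, so both constraints always hold. If the first client declines, twelve more clients arrive with probability $\zeta$. In all other cases the episode ends. Then $C_\zeta=\gamma^2(1+12\zeta(1-\gamma))$, and
$$C_{1/2}-1=(1-\gamma)(2\gamma-1)(3\gamma+1)\ge0.$$
For $\zeta=1/2+\varepsilon$, the reward $1$ gives $C^*\le1$. For $\zeta=1/2-\varepsilon$, the reward $1/2$ gives $C^*\le1-3\varepsilon/2$. As $C_\zeta$ is affine in $\zeta$, the two regrets sum to at least $3\varepsilon T/2$. The divergence is $O(T\varepsilon^2)$, so we take $\varepsilon=c_1/\sqrt T$.

**(b)** Let $N=1$, $\gamma\in[0,1]$, $q_{\min}=1/2$ and $\theta=\max\{2/L,1/(c_1T)\}\le1/2$. The response
$$p=\gamma\min\Big\{1,\frac{1-\theta}{\theta}\cdot\frac{\mu}{1-\mu}\Big\}$$
is $L$-Lipschitz. The reward $1/2$ without disclosure gives $C^*\le1/4$.

Under prior $b$, the posterior odds are $b\rho(s\mid1)/((1-b)\rho(s\mid2))$. Summing over signals shows that participation given condition 2 is at most $\gamma\min\{1,(1-\theta)b/(\theta(1-b))\}$. Hence $J\le\gamma(1-w)$, where $w=(\theta-b)_+/(2\theta)$. Every mechanism therefore satisfies
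$$(C-\tfrac14)+(\tfrac12-J)=\tfrac14-(1-\gamma)J\ge w/4.$$

After $n\ge T/2$ observations, $n\theta$ exceeds a large constant. The Berry–Esseen theorem then gives
$$\Pr\big(\theta-b\ge\tfrac14\sqrt{\theta/n}\big)\ge1/5.\tag{7}$$
Summing over episodes yields $2\,\mathbb E\mathcal L_T=\Omega(\sqrt{T/\theta})$.

**(c)** Keep $N$, the rewards and $q_{\min}$ from (b). Take $\theta=1/2$ and $p=\gamma(1-w(\mu))$, where $w(\mu)=\min\{1,L(1/2-\mu)_+\}$. Again $C^*\le1/4$. With $w=w(b)$, we have $B=\gamma J-\gamma^2(1-w)$. The expression
$$(C-\tfrac14)+(\tfrac12-J)+B/4$$
is affine in $J\in[0,\gamma]$. At $J=0$ it is at least $w/4$. At $J=\gamma$ it equals $(\gamma-1/2)^2+\gamma^2w/4\ge w/20$. Summing over episodes and applying (7) gives $\frac94\mathbb E\mathcal L_T=\Omega(T\min\{1,L/\sqrt T\})$.

For the last two cases we use a *tail*: a chain of four states with a surely cheap condition, entered with the probability that makes its expected participation exactly $2$. This is possible because the response at $\mu=1$ will be at least $1/2$ and independent of the reward. A tail contributes nothing to $B$. We take $q_{\min}=1/4$, which every mechanism will meet.

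**(d)** Fix $\underline\gamma=\overline\gamma=1$. Put $\varepsilon=c_1\min\{L/\sqrt T,T^{-1/3}\}$, $d=2\varepsilon/L$ and $p=1/4+\varphi(\mu)$, where
$$\varphi(\mu)=\tfrac12(\mu-\tfrac14)_++\varepsilon\min\big\{2,\big(1+(\mu-\tfrac12)/d\big)_+\big\}.$$
This response is $L$-Lipschitz and lies in $[1/4,3/4]$. The episode ends if the first client has the cheap condition and participates. Otherwise a tail follows. The two instances have $\theta_0=1/2$ and $\theta_1=1/2+d$ at $x_0$.

Averaging over the first posterior gives $C=2+\mathbb E[p(\mu)(1-2\mu)]$ and $B=\mathbb E\varphi(\mu)-\varphi(\theta)$. Thus
$$C+B=v(\theta)+2\,\mathbb E[\varphi(\mu)(1-\mu)],\qquad v(\theta)=2+\frac{1-2\theta}4-\varphi(\theta).\tag{8}$$

Rules with posteriors in $\{0,1/4,1\}$ make the last expectation vanish. They allow any $\Pr(\mu=1)\in[(4\theta-1)/3,\theta]$. We have $\varphi(1)=3/8+2\varepsilon$, $\varphi(\theta_0)=1/8+\varepsilon$ and $\varphi(\theta_1)=1/8+d/2+2\varepsilon$. In both instances $\varphi(\theta)/\varphi(1)$ lies in the allowed interval, and this choice gives $B=0$. So $C^*\le v(\theta)$ in both instances. Moreover, $v(\theta_1)\le v(\theta_0)-\varepsilon$.

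For any rule, let $W$ be the probability under $\theta_0$ that $\mu\in[0.4,0.6]$. Subscripts now denote the instance. By (8),
$$C_0+B_0-v(\theta_0)\ge0.06\,W.\tag{9}$$
Changing $\theta_0$ to $\theta_1$ moves every posterior by at most $2d$. It therefore moves the response by at most $d+2\varepsilon\mathbf 1\{\mu\in[0.4,0.6]\}$, and $|C_1-C_0|=O(d+\varepsilon W)$. For large $L$ and small $\varepsilon$, it follows that
$$(C_1-v(\theta_1))+B_0\ge\varepsilon+0.06\,W-O(d+\varepsilon W)\ge\varepsilon/2.$$
Hence $\mathcal L_T^0+\mathcal L_T^1\ge\varepsilon T/2$ on every history.

If $\mathbb E_0\mathcal L^0_T\ge\varepsilon T$, we are done. Otherwise (9) gives $\mathbb E_0\sum_tW_t=O(\varepsilon T)$. By the chain rule, the divergence is
$$O\Big(Td^2+\varepsilon^2\,\mathbb E_0\sum_tW_t\Big)=O(c_1^2),$$
and Le Cam's argument applies.

**(e)** Put $k_0=\lfloor\frac12\log_4L\rfloor$, $\varepsilon=c_1\min\{1,\sqrt{(\log k_0)/T}\}$ and $a_j=\varepsilon^24^{-j}$. Map the rewards $[1-\varepsilon^3,1]$ increasingly and affinely onto $j\in[0,k_0]$. Let
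$$p=\tfrac12+\varepsilon\min\{1,\mu/a_j\}-\varepsilon\min\{1,(1-\mu)/a_{k_0-j}\}.$$
Its Lipschitz constant in each argument is at most $3\sqrt L/\varepsilon^2$. This is at most $L$ when $L\ge T^3$ and $T$ is large.

Instance $k\in[k_0]$ has $\theta=1-a_{k_0-k}$ at $x_0$. The next state is always $x_1$, where $\theta=a_k$. A tail follows if the client at $x_1$ declines, and otherwise the episode ends. Thus $J=2+\mathbb E_{x_0}p-\mathbb E_{x_1}p$. The choice $j=k$ without disclosure gives $J=2$, so $C^*\le2$.

For any rule, Jensen's inequality and the bound $\min\{1,y/a\}\ge y$ for $y\in[0,1]$, $a\in(0,1]$ give
$$\mathbb E_{x_0}p\ge\tfrac12+\varepsilon(1-\varepsilon^2)-\varepsilon\min\{1,4^{k-j}\},$$
$$\mathbb E_{x_1}p\le\tfrac12+\varepsilon\min\{1,4^{j-k}\}-\varepsilon(1-\varepsilon^2).$$
Since $C\ge J-3\varepsilon^3$, the regret of an episode is at least
$$\varepsilon(1-4^{-|j-k|})-5\varepsilon^3\ge\tfrac\varepsilon2\,\mathbf 1\{|j-k|\ge\tfrac12\}-5\varepsilon^3.$$

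Consider a reference process in which both rare conditions have probability $\varepsilon^2$ and the first two actions are fair coins. Each instance has divergence $O(T\varepsilon^2)$ from it. By Fano's inequality, for uniform $k$ and every episode $t$,
$$\Pr(|j_t-k|<\tfrac12)\le\frac{O(T\varepsilon^2)+\log2}{\log k_0}\le\frac12.$$
The expected regret, averaged over instances, is at least $T(\varepsilon/4-5\varepsilon^3)=\Omega(\min\{T,\sqrt{T\log\log L}\})$. ∎
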